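\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newtheorem{observation}{Observation}
\newcommand{\NE}{\mathrm{NE}}
\newcommand{\Enc}{\mathrm{Enc}}
\newcommand{\bits}{\{0,1\}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}

\title{Transitions of Equilibria and Their Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subtitle{PLS-Hardness Below a Logarithmic Degree and a Matching Oracle}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A transition of degree at most $m$, as defined by Polevoy, is a profile in which every player follows one of at most $m$ pure Nash equilibria. We ask how hard such a profile is to compute. Fix $k\ge2$, consider $n$-player games with at most $k$ strategies per player, and let $m_k(n)=\log n/\log\frac{k}{k-1}$.

We prove that for every fixed $\varepsilon>0$, finding a transition of degree at most $(1-\varepsilon)m_k(n)$ in a congestion game is PLS-hard, and thus as hard as finding an equilibrium. We then construct an oracle relative to which this threshold is sharp for identical utility games given by circuits. There, degree $\lfloor m_k(n)\rfloor+1$ is attainable in deterministic polynomial time, while degree $(1-\varepsilon)m_k(n)$ is not attainable even in randomised polynomial time.

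Relative to the same oracle, PLS and PPAD are hard, and yet for every total NP search problem one can efficiently compute a point within inverse polynomial distance of the convex hull of its solutions. This strengthens the recent oracle separation between finding one bit of a solution and finding a whole solution.
\end{abstract}

\section{Introduction}

A Nash equilibrium asks two things of the players. Each has to find a strategy that belongs to an equilibrium, and all have to settle on the same equilibrium. Hardness results, such as the PLS-completeness of pure equilibria in congestion games~\cite{FPT}, concern these demands together. They do not say how much of the difficulty comes from coordination.

Polevoy~\cite{Pol} provides the notions needed to ask this. In a \emph{transition}, every player follows some equilibrium, and the \emph{degree} of the transition is the least number of equilibria that account for all the players. Degree $1$ means an equilibrium, while degree $n$ requires no agreement among the $n$ players. He proposes transitions as a less demanding, and therefore more realistic, description of play. His algorithms, however, take the list of solutions as input, and even one entry of that list is hard to obtain. We ask whether transitions are less demanding for players who are given only the game, and from which degree on.

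For games with at most $k$ strategies per player, where $k\ge2$ is fixed, our answers turn on the quantity
\[
m_k(n)=\frac{\log n}{\log\frac{k}{k-1}},\qquad\text{so that } m_2(n)=\log_2 n .
\]
To see where it comes from, take any distribution over equilibria and let every player pick her most likely strategy. Then $m$ independently drawn equilibria fail to account for this profile with probability at most $n(1-1/k)^m$, which is below $1$ once $m>m_k(n)$. Above this degree, it therefore suffices to know statistics of the equilibria.

Our first result is that this rounding cannot be improved by a constant factor without solving the equilibrium problem. For every fixed $\varepsilon>0$, finding a transition of degree at most $(1-\varepsilon)m_k(n)$ in an explicitly given congestion game is PLS-hard (Theorem~\ref{thm:hard}). This result involves no oracle.

Our second result is that the statistics can be easy while the equilibria are hard. Proving this outright would imply $\mathrm{P}\ne\mathrm{NP}$, and we prove it relative to an oracle (Theorem~\ref{thm:oracle}). Relative to that oracle, the complexity of transitions in identical utility games given by circuits changes from superpolynomial to polynomial at $(1+o(1))m_k(n)$ (Theorem~\ref{thm:threshold}). Hence no relativizing reduction makes transitions of degree above $m_k(n)$ as hard as equilibria.

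Section~\ref{sec:model} defines the problems. We prove hardness in Section~\ref{sec:hard} and construct the oracle in Section~\ref{sec:easy}. Section~\ref{sec:back} discusses earlier work and the origins of our tools, and Section~\ref{sec:conc} concludes. Two auxiliary constructions are deferred to the appendix.

\section{Model}\label{sec:model}

A game has players $[n]=\{1,\dots,n\}$ with finite strategy sets. We write $\NE$ for its set of pure Nash equilibria, the profiles where no player gains by deviating alone. Throughout, $k\ge2$ is a fixed bound on the number of strategies of a player, and $\rho=1-1/k$.

\subsection{Limited Transitions}

\begin{definition}[\cite{Pol}]
For a set $D$ of vectors, $T(D)$ consists of the vectors $t$ such that for every coordinate $i$, some $d\in D$ has $d_i=t_i$. The set $T(D,m)$ is the union of $T(D')$ over all $D'\subseteq D$ with $|D'|\le m$. Its members are the \emph{transitions of degree at most $m$}.
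\end{definition}

Unless stated otherwise, $D=\NE$. A real bound $m$ on the degree stands for $\max\{1,\lfloor m\rfloor\}$.

\subsection{Computational Problems}

We use two classes of games, both of which always have pure equilibria. In a \emph{congestion game}~\cite{Ros}, strategies are sets of resources. Each resource has a nonnegative, nondecreasing cost that depends on the number of its users, and a player pays for the resources she uses. Strategies and costs are listed explicitly. In a \emph{circuit game}, all the players have the same integer utility, computed from the profile by a given Boolean circuit. Relative to an oracle, the circuit may contain oracle gates.

A \emph{search problem} consists of a polynomial-time verifier $V(x,z)$ and a polynomially bounded solution length, computable from $x$ in polynomial time without an oracle. The \emph{solutions} of $x$ are the accepted bit strings $z$ of that length. The problem is \emph{total} if every $x$ has a solution. The classes PLS~\cite{JPY} and PPAD~\cite{Pap} consist of such problems. Finding a cut in a graph with nonnegative integer weights that no move of a single vertex improves, called a \emph{locally maximal cut}, is PLS-complete~\cite{SY}.

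An algorithm that finds a transition outputs only the profile. It need not exhibit the underlying equilibria.

\section{Hardness of Limited Transitions}\label{sec:hard}

\begin{theorem}\label{thm:hard}
Fix $k\ge2$ and $0<\varepsilon<1$. Finding a transition of degree at most $(1-\varepsilon)m_k(n)$ in an $n$-player congestion game with at most $k$ strategies per player is PLS-hard. It is thus polynomial-time equivalent to finding a pure equilibrium of a congestion game.
\end{theorem}

The proof has two parts.
\begin{description}
\item[Encoding.] We construct a code such that any transition of $m$ codewords yields a short list containing one of the $m$ messages. Its length is roughly $\rho^{-m}$, which gives the constant in the theorem.
\item[Displaying.] We add players who, in every equilibrium, display the encoding of a locally maximal cut.
\end{description}

\begin{lemma}\label{lem:code}
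Fix integers $k,d\ge2$. For all large $m$ and all $r\le2^m$, there is a map $\Enc\colon\bits^r\to\Z_k^\ell$ with the following properties.
\begin{enumerate}
\item Both $\ell$ and the size of a circuit for $\Enc$ are at most $\rho^{-m}2^{3m/d+o(m)}r^{O(1)}$. The circuit can be constructed in time $2^{O(m)}$.
\item Given $t\in\Z_k^\ell$, one can compute in time $2^{O(m)}$ a list that intersects every set $Z\subseteq\bits^r$ with $|Z|\le m$ and $t\in T(\Enc(Z))$.
\end{enumerate}
Both algorithms are deterministic. The implicit constants depend only on $k$ and $d$.
\end{lemma}

We prove this in Section~\ref{sec:code}.

\begin{lemma}\label{lem:display}
Given a weighted graph on $r$ vertices and a circuit of size $S$ for a map $F\colon\bits^r\to\Z_k^\ell$, one can construct in polynomial time a congestion game with $O(r+\ell+S)$ players, each with at most $k$ strategies, with the following property. In every equilibrium, $\ell$ designated output players play $F(z)$ for some locally maximal cut $z$.
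\end{lemma}

\begin{proof}
Write the circuit with NOR gates and with $k$ wires per output coordinate, where wire $a$ carries $0$ exactly when the coordinate equals $a$. Create a player with strategies $\bits$ for each vertex and each gate, and a player with strategies $\Z_k$ for each output coordinate. Number the gate and output players $1,\dots,J$ in topological order.

A gate that plays $g$ while its inputs play $a,b$ has penalty $2ga+2gb+(1-g)$. An output player that plays $a$ has the value of her wire $a$ as her penalty. Let
\[
\Psi=5^J\cdot(\text{weight of the uncut edges})+\sum_{i=1}^J5^{J-i}\cdot(\text{penalty of }i).
\]
A move of one player changes each later penalty by at most $4$, and $4\sum_{i'>i}5^{J-i'}<5^{J-i}$ for $0\le i\le J$. So in a local minimum of $\Psi$, no vertex can improve the cut, and no other player can lower her own penalty. Hence the cut $z$ is locally maximal, every gate plays the NOR of its inputs, and the output players play $F(z)$.

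The function $\Psi$ is a nonnegative combination of indicators, each fixing the strategies of one or two players. For a one-player indicator with coefficient $\alpha$, put a private resource of cost $\alpha$ in the relevant strategy. For a two-player indicator, put a resource in the two relevant strategies that costs $0$ with one user and $\alpha$ with two. Add a free private resource to every strategy. A deviation now changes the deviator's cost exactly as it changes $\Psi$, so the equilibria are the local minima of $\Psi$.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:hard}]
Take a weighted graph on $r$ vertices, where we may assume $r$ is large. Let $m=\lceil C\log_2r\rceil$ for a constant $C\ge1$, and apply Lemma~\ref{lem:display} with $F=\Enc$. Choosing first $d$ and then $C$ large enough, the number of players satisfies
\[
n\le\rho^{-m}2^{3m/d+o(m)}r^{O(1)}\le\rho^{-(1+\varepsilon)m}.
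\]
Therefore $(1-\varepsilon)m_k(n)\le m$. In a transition of at most this degree, the output players play a member of $T(\Enc(Z))$, where $Z$ consists of at most $m$ locally maximal cuts. We compute the list of Lemma~\ref{lem:code} and test its members for local maximality. Everything takes time $2^{O(m)}=r^{O(1)}$.

Conversely, an equilibrium is a transition of degree $1$, and finding one is in PLS.\qed
\end{proof}

Lemma~\ref{lem:display} also shows that some difficulty remains at every degree.

\begin{observation}\label{obs:unique}
If some transition of a two-strategy congestion game can always be found in polynomial time, then every PLS problem is solvable in polynomial time on the instances that have a unique solution.
\end{observation}

\begin{proof}
Reduce the instance to a locally maximal cut, and let $F$ map cuts back to solutions. The output players play the unique solution in every equilibrium, and hence in every transition.\qed
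\end{proof}

\subsection{Decoding a Transition}\label{sec:code}

We need two families, which we construct in the appendix. The parameters are as in Lemma~\ref{lem:code}.

\begin{lemma}\label{lem:hash}
For some $B=\Theta(m)$, one can construct in time $2^{O(m)}$ a family $\mathcal H$ of at most $2^{2m/d+o(m)}r^{O(1)}$ maps $\bits^r\to[B]$, given by circuits of size $(rm)^{O(1)}$, such that on every set of at most $m$ strings, some $h\in\mathcal H$ is injective.
\end{lemma}

For $\Sigma\subseteq\Z_k^B$ and $I\subseteq[B]$, say that $a\in\Z_k^I$ \emph{explains} a function $\psi\colon\Sigma\to\Z_k$ if
\[
\psi(\sigma)\in\{a_b+\sigma_b:b\in I\}\qquad\text{for all }\sigma\in\Sigma .
\]
Let $\theta=1/(3k^2)$.

\begin{lemma}\label{lem:shift}
One can construct in time $2^{O(m)}$ a set $\Sigma\subseteq\Z_k^B$ of size $O(m\rho^{-m})$ such that for every $I$ with $1\le|I|\le m$ and every $\psi$, at most a $1-\theta$ fraction of $\Z_k^I$ explains $\psi$.
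\end{lemma}

\begin{proof}[of Lemma~\ref{lem:code}]
\emph{The outer code.} This is a Parvaresh--Vardy code~\cite{PV,GUV}. Let $c$ be a constant chosen below, let $g=2^{\lceil m/d\rceil}$, and let $q$ be the least power of $2$ above $mcgr$. For large $m$ we have $q\le2^{2m}$. Construct an irreducible $P\in\F_q[X]$ of degree $r$~\cite{Sho}. View $z\in\bits^r$ as a polynomial $f_z\in\F_q[X]$ of degree below $r$, and define
\[
f_{z,i}=f_z^{\,g^i}\bmod P,\qquad
\Gamma_x(z)=\bigl(f_{z,0}(x),\dots,f_{z,c-1}(x)\bigr)\in\F_q^c\quad(x\in\F_q).
\]

\emph{The inner code.} A symbol $\gamma\in\F_q^c$ has $O(m)$ bits. Use them as the coefficients of a polynomial $p_\gamma$ over the field of size $2^\nu$, where $\nu=\lceil4\log_2m\rceil$, and identify that field with $\bits^\nu$. Let $\Omega=\bits\times\Z_k$. Writing $\omega\in\Omega^\nu$ as $(\alpha,\beta)\in\bits^\nu\times\Z_k^\nu$, put
\[
K(\gamma,\omega)=\langle p_\gamma(\alpha),\beta\rangle\bmod k .
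\]
For $\gamma\ne\gamma'$, we have $p_\gamma(\alpha)=p_{\gamma'}(\alpha)$ with probability $O(m^{-3})$. Otherwise the integer difference of these vectors has an entry $\pm1$, so its product with $\beta$ is uniform in $\Z_k$. Thus $K(\gamma,\omega)=K(\gamma',\omega)$ with probability at most $1/k+O(m^{-3})$.

For $\varphi\colon\Omega^\nu\times\Z_k\to\bits$, call $\gamma$ \emph{$\varphi$-biased} if
\[
\E_\omega\,\varphi(\omega,K(\gamma,\omega))-\E_{\omega,a}\,\varphi(\omega,a)\ge\theta/m .
\]
Only $O(m^2)$ symbols are $\varphi$-biased. Indeed, use the inner product $\E_\omega\sum_a f(\omega,a)f'(\omega,a)$, and let $v_\gamma(\omega,a)=\mathbf 1[K(\gamma,\omega)=a]-1/k$. The bias of $\gamma$ is $\langle\varphi,v_\gamma\rangle$. We have $\|\varphi\|^2\le k$, $\|v_\gamma\|^2\le1$, and $\langle v_\gamma,v_{\gamma'}\rangle\le O(m^{-3})$ for $\gamma\ne\gamma'$. If $M$ symbols are biased, Cauchy--Schwarz gives $(M\theta/m)^2\le k\bigl(M+O(M^2m^{-3})\bigr)$, so $M=O(m^2)$.

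\emph{The encoding.} Take a prime $p=\Theta(\sqrt m)$ with $p^2\ge B$. For large $m$, $p\ge\nu$. Assign distinct affine functions over $\F_p$ to the elements $b\in[B]$, and let $S_b\subseteq[\nu]\times\F_p$ be the graph of the function of $b$ over $[\nu]$. These sets have size $\nu$, and any two share at most one point. For $y\in\Omega^{[\nu]\times\F_p}$, let $y_b\in\Omega^\nu$ be its restriction to $S_b$. There are $(2k)^{\nu p}=2^{o(m)}$ choices of $y$.

The code has a coordinate for every $h\in\mathcal H$, $x\in\F_q$, $y$ and $\sigma\in\Sigma$, namely
\[
\Enc(z)_{h,x,y,\sigma}=K\bigl(\Gamma_x(z),y_{h(z)}\bigr)+\sigma_{h(z)} .
\]
Each coordinate has a circuit of size $(rm)^{O(1)}$. Multiplying the four numbers of choices proves part~1.

\emph{Recovering symbols.} Let $t\in T(\Enc(Z))$ with $|Z|\le m$. Take $h$ injective on $Z$, put $I=h(Z)$, and let $z_b\in Z$ be the string with $h(z_b)=b$. Fix $x$. For $a\in\Z_k^I$, let $\Delta(y,a)$ indicate that $a$ explains $\sigma\mapsto t_{h,x,y,\sigma}$.

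Call $a_b=K(\Gamma_x(z_b),y_b)$ the \emph{true} value of coordinate $b$. By the definition of a transition, the true values give $\Delta=1$ for every $y$. By Lemma~\ref{lem:shift}, uniform values give $\Delta=1$ with probability at most $1-\theta$.

Let $y$ be uniform, and replace the uniform values by the true ones, one at a time. Some step, say that of $b$, raises $\E\Delta$ by at least $\theta/m$. By averaging, we can fix $y$ outside $S_b$ and the values not yet replaced, while keeping this gain. Each value replaced earlier then depends on at most one known entry of $y_b$, so it is given by one of $k^{2k}$ tables. Now $\Delta$ is a function $\varphi(y_b,a_b)$, and $\Gamma_x(z_b)$ is $\varphi$-biased.

Given $t$, the function $\varphi$ is determined by $h,x,I,b$, the fixed values and the tables. The decoder tries all $2^{O(m)}$ possibilities, and collects all the biased symbols in a set $\Lambda$ by exhaustive search. For large $m$ we have $|\Lambda|<2^{c'm}$, with an integer $c'$ that does not depend on $c$. Choose $c=c'd$, so that $|\Lambda|<g^c$.

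\emph{Recovering a message.} For every $x$, some $z\in Z$ has $\Gamma_x(z)\in\Lambda$. Hence one $z\in Z$ has this property for at least $q/m>cgr$ values of $x$. By linear algebra, find a nonzero polynomial $Q$ over $\F_q$ in $c$ variables, of degree below $g$ in each, that vanishes on $\Lambda$. The polynomial $Q(f_{z,0},\dots,f_{z,c-1})$ has degree below $cgr$ and more roots than that, so it is zero.

Reducing modulo $P$, we see that $f_z$ is a root of $Q(W,W^g,\dots,W^{g^{c-1}})$ in the field $\F_q[X]/(P)$. This polynomial in $W$ is nonzero, because distinct monomials of $Q$ give distinct powers of $W$. Its degree is below $g^c=2^{O(m)}$. The characteristic is $2$, so all its roots can be found deterministically in time $2^{O(m)}$~\cite{Ber}. The strings whose polynomials are roots form the required list.\qed
\end{proof}

\section{Transitions Above the Threshold}\label{sec:easy}

\begin{theorem}\label{thm:oracle}
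There is an oracle $A$ relative to which the following hold.
\begin{enumerate}
\item For every total search problem, a deterministic polynomial-time algorithm, given an instance $x$ and $1^a$, outputs a vector within $\ell_\infty$-distance $1/a$ of the convex hull of the solutions of $x$.
\item There is a family of two-strategy circuit games, of size polynomial in the number $n$ of players, on which every randomised algorithm that finds an equilibrium with probability at least $1/2$ needs time $2^{\Omega(n^{1/3})}$ for infinitely many $n$. Moreover, some problem in PPAD has no randomised polynomial-time algorithm.
\end{enumerate}
\end{theorem}

We first derive the threshold from it.

\begin{theorem}\label{thm:threshold}
Fix $k\ge2$ and $0<\varepsilon<1$, and consider $n$-player circuit games with at most $k$ strategies per player. Relative to $A$, a transition of degree at most $\lfloor m_k(n)\rfloor+1$ can be found in deterministic polynomial time, while a transition of degree at most $(1-\varepsilon)m_k(n)$ cannot be found in randomised polynomial time.
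\end{theorem}

\begin{proof}
Let $m=\lfloor m_k(n)\rfloor+1$ and $\eta=k^{-m}/(5m)$, so that $1/\eta=n^{O(1)}$. Encode a profile by the indicators of the chosen strategies. Finding an equilibrium is a total search problem, so we can compute the marginals of some distribution over equilibria to within $\eta$.

Give every player the strategy with the largest computed marginal. Its true marginal is at least $1/k-2\eta$. The number $n\rho^m$ is below $1$ and is a multiple of $k^{-m}$. Therefore, $m$ independently drawn equilibria leave some player unaccounted for with probability at most
\[
n(\rho+2\eta)^m\le(1-k^{-m})\,e^{4\eta m}<1 .
\]
So the profile lies in $T(\NE,m)$.

For the lower bound, take a game from part~2 of Theorem~\ref{thm:oracle}, with $r$ players and utility $u(z)$. Take $\Enc$ as in the proof of Theorem~\ref{thm:hard}, and add $\ell$ players who choose $t\in\Z_k^\ell$. Let the common utility be $(\ell+1)u(z)+|\{i:t_i=\Enc(z)_i\}|$. In every equilibrium, $z$ is an equilibrium of the original game and $t=\Enc(z)$. As before, a transition of degree at most $(1-\varepsilon)m_k(n)$ yields such a $z$ in polynomial time.\qed
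\end{proof}

The proof of Theorem~\ref{thm:oracle} rests on three ideas.
\begin{description}
\item[Hidden lines.] The oracle contains many long paths with random names. An equilibrium reveals the end of a path, which is hard to find.
\item[Nested families.] We restrict the oracle to ever smaller families. If the $j$-th search problem is not total on the $j$-th family, we make it fail to be total relative to $A$.
\item[Sampling.] Every member of the next family contains many independent samples that extend to members of the $j$-th family. After a few queries, the solutions of most samples are true solutions. Their average is predictable, although we cannot locate the samples.
\end{description}

\subsection{Line Systems}

Fix a large integer $\lambda$, the \emph{scale}, and put $N=2^\lambda$ and $L=\lambda^3$. A \emph{node} consists of a layer in $[N]$ and a label in $\bits^L$. A \emph{line} is a path of $N$ nodes through the layers $1,\dots,N$. A \emph{system} is a set of disjoint lines, one of which is distinguished. The first node of that line is the \emph{source}. A \emph{query} to a node reveals whether it is present and, if so, its neighbours.

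Let $U$ be an $N\times N$ array of independent uniform labels. We view an entry in column $c$ as a node of layer $c$, so every row is a line. A \emph{piece} is a run of consecutive entries of a row. For $1\le j\le\lambda$, let
\[
b_j=2^{\lfloor\lambda j/(j+1)\rfloor},\qquad r_j=2^{\lambda/(2(j+1)^2)},
\]
and partition the rows into \emph{$j$-blocks} of $b_j$ consecutive rows.

\begin{definition}
The family $\X_j=\X_j(U)$ consists of the systems $X$ such that
\begin{enumerate}
\item every line of $X$ is a concatenation of at most $2(\lambda-j)+1$ pieces, and
\item in some $j$-block, all but at most $r_j$ rows are lines of $X$.
\end{enumerate}
\end{definition}

Fix $j$, and write $b=b_j$, $M=b_{j+1}/b_j$ and $R=r_{j+1}$. If $\lambda$ is large in terms of $j$, then
\[
R^2\le M,\qquad R\le r_j,\qquad R\le b .
\]
In particular $M>R$, and so $\X_{j+1}\subseteq\X_j$. If the rows of $U$ are disjoint, then all the rows, with the first one distinguished, form the \emph{full system}. It belongs to every $\X_j$.

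A \emph{task of size $w$} is a family of decision trees indexed by the strings $z$ of some length at most $w$. Each tree receives the source and makes at most $w$ queries. We call $z$ a \emph{solution} of a system if its tree accepts that system.

\begin{lemma}\label{lem:predict}
Fix $j$, let $\lambda$ be large in terms of $j$, and let $\lambda^4\le w\le R^{1/20}$. From a task of size $w$ and from $j,\lambda,w$, one can compute a deterministic procedure that makes at most $6w^7$ queries and satisfies the following with probability at least $1-2^{-2w}$ over $U$.

If every system in $\X_j$ has a solution, then on every $X\in\X_{j+1}$ the procedure outputs a vector within $\ell_\infty$-distance $1/w$ of the convex hull of the solutions of $X$.
\end{lemma}

\begin{proof}
\emph{Step 1: the procedure.} Let $\mu$ be the uniform distribution on all systems with exactly $b$ lines. It does not depend on $U$. For a system $Y$, let $z(Y)$ be its lexicographically first solution. Let $C(Y)$ consist of the nodes that the tree of $z(Y)$ queries on $Y$, together with their neighbours in $Y$. If there is no solution, let $z(Y)=0$ and $C(Y)=\emptyset$. Always $|C(Y)|\le3w$.

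A \emph{transcript} $\pi$ records the source, the queries made so far and their answers. Let $\mu_\pi$ be $\mu$ conditioned on $\pi$; Step~2 shows that $\mu(\pi)>0$. Put $\delta=w^{-4}$ and $q=6w^7$.

As long as it has made fewer than $q$ queries and some unqueried node $v$ has $\mu_\pi(v\in C(Y))\ge\delta$, the procedure queries the first such node. Then it outputs $\E_{Y\sim\mu_\pi}z(Y)$.

A node is \emph{known} if it is the source, a queried node that is present, or a reported neighbour. It is \emph{mentioned} if it is known or queried, so at most $3q+1$ nodes are mentioned. The reported adjacencies join the known nodes into $\kappa\le q+1$ disjoint paths, called \emph{segments}. We list them in a fixed order, starting with that of the source. An unqueried endpoint of a segment is \emph{loose}.

\smallskip
\emph{Step 2: grafting.} For a $b\times N$ array $G$, obtain $G*\pi$ by writing the $a$-th segment over the corresponding entries of the $a$-th row, for every $a\le\kappa$, and distinguishing the first row. The other entries are \emph{retained}. Call $G$ \emph{compatible} if its retained entries are distinct unmentioned nodes. In that case $G*\pi$ is a system consistent with $\pi$. A uniform $G$ is incompatible with probability at most $2N^32^{-L}\le\delta/2$.

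The distribution $\mu$ is that of a uniform array conditioned on having disjoint rows. Suppose $K$ nodes are known. A uniform array already has the segments in place with probability $2^{-LK}$, independently of its compatibility. Thus
\begin{equation}\label{eq:mass}
\mu(\pi)\ge2^{-LK-1}.
\end{equation}

Given compatibility, $G*\pi$ is uniform on the systems in the support of $\mu_\pi$ whose segments lie on distinct lines, since each arises from equally many arrays. Under $\mu_\pi$, two segments share a line with probability at most $\kappa^2/(b-\kappa)$. To see this, condition on the nodes of all the layers. The matchings between consecutive layers are then independent and uniform, subject to the reported adjacencies. Consider a segment starting after layer $1$. The predecessor of its first node is uniform among at least $b-\kappa$ nodes. Given the earlier matchings, at most $\kappa$ of these lie on the line of an earlier segment. A union bound gives the claim.

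Consequently, if $\kappa\le w$ and $G$ is uniform, the law of $G*\pi$ is within total variation distance $\delta$ of $\mu_\pi$, where incompatibility counts as a separate outcome.

\smallskip
\emph{Step 3: the transcripts that $U$ permits.} First run the procedure on $Y\sim\mu$. Its queries are distinct, and each lies in $C(Y)$ with conditional probability at least $\delta$. So from any transcript, the expected number of further queries is at most $3w/\delta=3w^5$. Applying Markov's inequality $w^2$ times, it reaches $q$ queries with probability at most $2^{-w^2}$.

A new segment appears only when an unmentioned node is queried and found present. By symmetry among the unmentioned labels of a layer, this has conditional probability at most $2b2^{-L}$. Therefore
\[
\mu(\kappa\ge a+1)\le(2qb2^{-L})^a\le2^{-La/2},
\qquad\text{and hence}\qquad
\E_\mu\,2^{8\lambda^2\kappa}\le2^{8\lambda^2+1}.
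\]
Call a final transcript \emph{short} if it has fewer than $q$ queries and $\kappa\le w$. The other final transcripts have total mass at most $2^{-w^2}+2^{-Lw/2}\le2^{-8w}$.

A \emph{placement} of $\pi$ assigns to the known nodes distinct positions of $U$ in their own layers, so that each segment occupies at most $2\lambda$ pieces. A piece is specified by its row and first layer, so there are at most $(N^2)^{2\lambda\kappa}=2^{4\lambda^2\kappa}$ placements. A placement is \emph{realised} if $U$ has the known nodes at the assigned positions. By~\eqref{eq:mass}, this has probability $2^{-LK}\le2\mu(\pi)$. The transcript of any $X\in\X_{j+1}$ has a realised placement.

Let $\mathcal E$ be a set of final transcripts. By Cauchy--Schwarz, the expected number of pairs consisting of some $\pi\in\mathcal E$ and a realised placement of $\pi$ is at most
\begin{equation}\label{eq:count}
2\,\E_\mu\bigl[2^{4\lambda^2\kappa}\mathbf 1_{\mathcal E}\bigr]\le2^w\mu(\mathcal E)^{1/2}.
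\end{equation}
So except with probability $2^{-3w}$, every $X\in\X_{j+1}$ produces a short transcript.

\smallskip
\emph{Step 4: blocks are representative samples.} Fix a short transcript $\pi$ and a placement, and condition on the placement being realised. The unplaced entries of $U$ remain independent and uniform. Fix a $(j+1)$-block, and let $(G_i)_{i\in I}$ be those of its $j$-blocks that contain no placed entry. Then $|I|\ge M-3q-1\ge M/2$.

If $G_i$ is compatible, put $Y_i=G_i*\pi$, $z_i=z(Y_i)$ and $C_i=C(Y_i)$. Let $Q_i$ consist of the nodes of $C_i$ that are absent from $Y_i$ and are not queried in $\pi$. If $G_i$ is incompatible, put $z_i=0$ and $C_i=Q_i=\emptyset$. We claim that, except with conditional probability $2^{-5w}$, the following hold.
\begin{enumerate}
\item[(a)] The average of the $z_i$ is within $\ell_\infty$-distance $2\delta$ of the output.
\item[(b)] Every node not queried in $\pi$ lies in $C_i$ for at most $3\delta|I|$ indices $i$.
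\item[(c)] At most $2\delta|I|$ of the $G_i$ are incompatible.
\item[(d)] At most $w^2$ nodes of $U$ lie in $\bigcup_iQ_i$.
\end{enumerate}
Since $\pi$ is short, every unqueried node $v$ has $\mu_\pi(v\in C(Y))<\delta$. So (a)--(c) follow from Step~2 and Hoeffding's inequality, applied to at most $w+N2^L+1$ averages of independent variables. Each average deviates from its mean by more than $\delta$ with probability at most $2e^{-\delta^2M}\le2e^{-w^{32}}$.

For (d), write the indices as $\lambda$-bit strings, and consider the $2\lambda$ sets $I'\subseteq I$ obtained by prescribing one bit. Call an entry of $U$ \emph{free for $I'$} if it is neither placed nor a retained entry of some $G_i$ with $i\in I'$. The set $\bigcup_{i\in I'}Q_i$ has at most $3wM\le N^2$ nodes and is independent of the free entries. Thus it contains $5w$ or more free entries with probability at most $(N^42^{-L})^{5w}\le2^{-10w}$.

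An entry of $U$ that lies in $Q_i$ is absent from $Y_i$, so it is neither placed nor retained in $G_i$. Any two indices differ in some bit, so this entry is free for some $I'$ containing $i$. Hence, except with probability $2\lambda2^{-10w}$, there are at most $10\lambda w\le w^2$ such entries in total. This proves the claim.

There are at most $N\le2^w$ choices of the $(j+1)$-block. Now apply~\eqref{eq:count} to the set of all short transcripts. Except with probability $2^w\cdot2^w\cdot2^{-5w}$, statements (a)--(d) hold for every short transcript, every realised placement of it and every $(j+1)$-block. Together with Step~3, the total failure probability is at most $2^{-2w}$. Fix $U$ outside these failures.

\smallskip
\emph{Step 5: most sampled solutions are true solutions.} Assume that every system in $\X_j$ has a solution, and let $X\in\X_{j+1}$. Take its transcript $\pi$, a realised placement, and a $(j+1)$-block in which all but at most $R$ rows are lines of $X$. Call $i\in I$ \emph{good} if all the rows of $G_i$ are lines of $X$, the array $G_i$ is compatible, $C_i$ contains no loose node, and $Q_i$ contains no node of $U$. We have $R\le\delta|I|$, and at most $2w$ nodes are loose. By (b)--(d), the fraction of indices that are not good is at most
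\[
\delta+2\delta+2w\cdot3\delta+w^2\cdot3\delta\le4w^{-2}.
\]

Let $i$ be good. A segment is part of a line of $X$, so it consists of at most $2(\lambda-j-1)+1$ pieces, and grafting adds at most two. Also, all but at most $\kappa\le r_j$ rows of $G_i$ are lines of $Y_i$. Thus $Y_i\in\X_j$, and $z_i$ is a solution of $Y_i$.

The systems $X$ and $Y_i$ have the same source. We check that they give the same answer at every node $v$ that the tree of $z_i$ queries on $Y_i$. This is clear if $v$ is queried in $\pi$. Otherwise there are three cases.
\begin{itemize}
\item If $v$ is absent from $Y_i$, then $v\in Q_i$. So $v$ is not a node of $U$, and it is absent from $X$.
\item If $v$ is known, then it is interior to a segment, since it is not loose. It has the same neighbours in both systems.
\item If $v$ is a retained entry of $G_i$, then a known neighbour of $v$ in $Y_i$ would be a loose node in $C_i$. So its neighbours in $Y_i$ are its neighbours in its row, and that row is a line of $X$.
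\end{itemize}
Hence $z_i$ is a solution of $X$. By (a), the average of $z_i$ over the good indices is within $4w^{-2}+2\delta\le1/w$ of the output.\qed
\end{proof}

\subsection{Constructing the Oracle}

\begin{proof}[of Theorem~\ref{thm:oracle}]
\emph{The format.} Use scales $\lambda_1<\lambda_2<\dotsb$, with $\lambda_1$ large and $\lambda_{i+1}=2^{4\lambda_i}$. The oracle consists of a fixed part $A_0$ and, for each scale, a system $X_\lambda$ with at most $2^\lambda$ lines.

Oracle queries of length between $\lambda$ and $\lambda^{O(1)}$ give the bits of the source of $X_\lambda$ and of the answers to node queries. Queries padded to length between $2^\lambda$ and $2^{\lambda+1}$ give the bits of a complete \emph{table} of $X_\lambda$, which has length at most $2^{3\lambda}$. The tables of all the scales below $\lambda$ have total length at most $\lambda$.

The set $A_0$ contains $\langle\Pi,1^p\rangle$ if and only if the program $\Pi$ halts and accepts with oracle $A_0\cap\bits^{\le p}$. This string is longer than $p$, so $A_0$ is well defined by induction on length. One query thus gives any bit that is computable, however slowly, from the data at hand and from $A_0\cap\bits^{\le p}$.

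\smallskip
\emph{Choosing the arrays.} Draw an independent array $U_\lambda$ for every scale. With positive probability, each of them has disjoint rows. Let $V_1,V_2,\dots$ enumerate the search problems with clocked oracle verifiers. Two further properties hold almost surely.

First, let $p$ bound $|x|$, the solution length and the running time of $V_j$ on an instance $x$. Let $\lambda$ be the largest scale with $\lambda\le p$, and put $w=p^4$. Suppose that $w\le r_{j+1}^{1/20}$. Then $V_j$ can access neither the table of $X_\lambda$ nor any larger scale. So $x$ and any tables for the smaller scales define a task of size $w$ on $X_\lambda$. For given $j,\lambda,w$ there are at most $2^w$ such tasks, and this collection does not depend on $U_\lambda$. The sum $\sum_\lambda\sum_{w\ge\lambda^4}2^w2^{-2w}$ converges. By the Borel--Cantelli lemma, for every $j$, the conclusion of Lemma~\ref{lem:predict} holds for all these tasks at all large scales.

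Second, fix a randomised machine, its input and the tables below $\lambda$. Condition on the rows of $U_\lambda$ being disjoint, and run the machine for $2^{\lambda/2}$ steps with the full system at scale $\lambda$. Treat its output as one more node query. To output an end of a line other than the source, it must find an unmentioned node present. Otherwise, it knows only the first $2^{\lambda/2}+2<N$ nodes of the distinguished line at most. So it succeeds with probability at most $(2^{\lambda/2}+1)\cdot2N2^{-L}\le2^{-L/2}$. Apply Markov's inequality, a union bound over the $2^{\lambda+1}$ choices of smaller tables, and Borel--Cantelli. Every machine on input $1^\lambda$ then has success probability below $1/2$ on the full system at all large scales, whatever the smaller tables are.

Fix arrays with all these properties.

\smallskip
\emph{Choosing the systems.} We proceed in stages $j=1,2,\dots$, each of which fixes finitely many further scales. In stage $j$, first assign the full system to one or more of the next scales. Fix enough of them that all the remaining scales satisfy $\lambda>j$ and $\X_{j+1}\subseteq\X_j\subseteq\dots\subseteq\X_1$.

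Next, check whether the remaining scales can be given systems from their families $\X_j$ so that some instance of $V_j$ has no solution. If so, fix in this way all the scales that $V_j$ can access on that instance. Otherwise do nothing.

This defines $A$. All the systems chosen after stage $j$ belong to $\X_{j+1}$.

\smallskip
\emph{Part 1.} Let $V_j$ be total relative to $A$. Then the check in stage $j$ failed. So at any scale $\lambda$ still open at that time, $V_j$ remains total when $X_\lambda$ is replaced by any member of $\X_j$.

Given $x$ and $1^a$, choose a polynomially bounded $p\ge\max\{a,\lambda_1\}$ as above, with the corresponding $\lambda$ and $w=p^4$. Read the tables of the scales below $\lambda$.

If $w>r_{j+1}^{1/20}$, then $2^\lambda\le w^{40(j+2)^2}$. We then read the table of $X_\lambda$ as well, and obtain a solution from $A_0$. We do the same at the finitely many scales that were fixed by stage $j$ or are too small for the first property of the arrays.

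In all other cases, we run the procedure of Lemma~\ref{lem:predict} on $X_\lambda\in\X_{j+1}$. We obtain each of its steps, and its output rounded to within $1/w$, from $A_0$. This takes polynomial time, and the error is at most $2/w\le1/a$.

\smallskip
\emph{Part 2.} Encode the nodes of scale $\lambda$ by $r=\lambda+L$ bits. For a present node $v$, let $H(v)$ be its layer, and let $S(v)$ be its successor, or $v$ itself in the last layer. For an absent node, let $H(v)=0$ and let $S(v)$ be the source. Consider $2r+1$ two-strategy players who choose $v_0,v_1\in\bits^r$ and a bit $c$. Their common utility is
\[
(r+1)H(v_c)-\mathrm{dist}\bigl(v_{1-c},S(v_c)\bigr),
\]
where $\mathrm{dist}$ is the Hamming distance. An oracle circuit for it is computable from $1^\lambda$ in polynomial time.

In an equilibrium, $v_{1-c}=S(v_c)$. If $S(v_c)\ne v_c$, then $H(v_{1-c})\ge H(v_c)+1$, and flipping $c$ gains at least $1$. So in every equilibrium, $v_c$ is the last node of a line.

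Infinitely many scales carry the full system, and the game has $\Theta(\lambda^3)$ players. The second property of the arrays now gives the lower bound. That property also covers finding any end of a line other than the source, which is an instance of the PPAD problem End-of-Line.\qed
\end{proof}

\section{Background}\label{sec:back}

Transitions and their degree are due to Polevoy~\cite{Pol}. He bounds their efficiency and shows that, given the list of solutions, computing the degree of a profile is equivalent to set cover. Hardness for degree $1$ is the theorem of Fabrikant, Papadimitriou and Talwar~\cite{FPT}, which builds on~\cite{JPY,SY}. We know of no earlier study of the complexity of finding a transition of larger degree from the game alone.

The closest work to Theorem~\ref{thm:oracle} concerns a question of Fenner, Fortnow, Naik and Rogers~\cite{FFNR}: if one bit of a solution is easy for all total search problems, are whole solutions easy too? Egidy, Gla{\ss}er and Pleyer~\cite{EGP} recently gave an oracle relative to which a constant number of bits is always easy, while $\log^2n$ bits are hard for some total problem. Relative to another recent oracle~\cite{OneBit}, one bit is always easy, while every unbounded, polynomial-time computable number of bits is hard for some total problem. The separation of one bit from a whole solution belongs to those papers.

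Our threshold needs more on both sides. The hard problem must be the search for a pure equilibrium, and so must lie in PLS. The easy task must make polynomially many coordinates approximately consistent with one distribution over solutions, since finding each coordinate separately gives no bound on the degree below $n$. Part~1 of Theorem~\ref{thm:oracle} also yields any $O(\log n)$ bits of a single solution: append the indicator vector of those bits to the solution, and take its largest computed coordinate. By~\cite{OneBit}, part~1 therefore does not follow from the one-bit property by a relativizing argument.

Choosing a generic oracle from parts of a fixed random object follows Buhrman et al.~\cite{BFKRV}. Querying the heavy positions is the method of Impagliazzo and Rudich~\cite{IR} and of Barak and Mahmoody~\cite{BM}.

In coding theory, $T(D)$ is the set of words that a coalition can forge under the marking assumption when it uses only symbols it has seen. Fingerprinting codes~\cite{BS,Tar} trace such words using secret randomness. Our code is part of the game, so it is public and must handle every transition. List decoding was applied to tracing in~\cite{SSW}, and witnesses were encoded in order to recover them from partial information in~\cite{GHLP,KS}. Our outer code and its decoder come from~\cite{PV,GUV}. The nearly disjoint sets and the hybrid argument come from Nisan and Wigderson~\cite{NW} and Trevisan~\cite{Tre}, and Ta-Shma and Zuckerman~\cite{TZ} used them for decoding. Lemma~\ref{lem:hash} adapts~\cite{FKS,NSS}.

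\section{Conclusions and Future Work}\label{sec:conc}

With at most $k$ strategies per player, letting the players of a congestion game split among $(1-\varepsilon)m_k(n)$ equilibria leaves their computational task as hard as finding one equilibrium. Relative to our oracle, the same holds for circuit games, while any integer degree above $m_k(n)$ is attainable in polynomial time. In that world, all the difficulty of reaching an equilibrium lies in coordination.

The positive result is only a relativized one. By Observation~\ref{obs:unique}, a polynomial-time algorithm for transitions in explicit congestion games would solve all PLS instances with a unique solution. Classifying this problem without an oracle remains open. It would also be interesting to narrow the window below $m_k(n)$, and to find the corresponding threshold for approximate mixed equilibria.

\appendix
\section{Omitted Proofs}

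We begin with the hash family of Lemma~\ref{lem:hash}.

\begin{proof}
View the strings as integers, and let $|Z|\le m$. A nonzero difference of two members of $Z$ has fewer than $r$ prime factors. So one of the first $m^2r$ primes $p$ keeps $Z$ distinct modulo $p$. For uniform $0<\alpha<p$, the map $z\mapsto(\alpha z\bmod p)\bmod m^2$ identifies a given pair with probability at most $2/m^2$~\cite{FKS}. Hence some $\alpha$ makes it injective on $Z$. This gives $(rm)^{O(1)}$ maps into a set that we identify with $[m^2]$.

Let $a=\lceil\sqrt m\rceil$. A random map $[m^2]\to[da]$ is injective on a given $a$-set with probability $\prod_{i<a}(1-i/(da))\ge e^{-a/d}$. By conditional expectations, repeatedly choose a map that is injective on at least this fraction of the $a$-sets not yet handled. There are at most $m^{2a}$ such sets. In time $2^{o(m)}$ we thus obtain a family $\Phi$ of at most $2ae^{a/d}\ln m+1$ maps that handles them all.

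Now cut $[m^2]$ into $a$ intervals in every possible way. On each interval apply any member of $\Phi$, using disjoint ranges for different intervals. The total range has size $B=da^2$, and the number of resulting maps is at most
\[
(m^2+1)^a|\Phi|^a\le e^{a^2/d}2^{o(m)}\le2^{2m/d+o(m)}.
\]
For every set of at most $m$ points, some cutting leaves at most $a$ of them in each interval, so one of these maps is injective on the set. Let $\mathcal H$ consist of all the compositions of a map from the first paragraph with one of these maps.\qed
\end{proof}

It remains to prove Lemma~\ref{lem:shift}.

\begin{proof}
Let $\tau=\lceil\log_2\rho^{-m}\rceil$ and $M=2^\tau$. Consider a uniform $\tau\times B$ Toeplitz matrix $G$ over $\Z_k$, so that $G_{i,b}=g_{b-i}$. For $u\in\bits^\tau$, put $\sigma^u=uG$.

If $u\ne u'$, then $\sigma^u-\sigma^{u'}$ is uniform in $\Z_k^B$. Indeed, let $i$ be the first position where $u$ and $u'$ differ. Coordinate $b$ of the difference is $\pm g_{b-i}$ plus a combination of variables with smaller indices.

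Fix $I$ with $1\le|I|\le m$. For $c\in\Z_k$, let
\[
E(u,c)=\{a\in\Z_k^I: a_b+\sigma^u_b\ne c\text{ for all }b\in I\}.
\]
This set has density $p=\rho^{|I|}\ge1/M$. For $u\ne u'$, the expected density of $E(u,c)\cap E(u',c')$ is $p^2$. Call $G$ \emph{good for $I$} if these densities, summed over all $u\ne u'$ and all $c,c'$, total at most $2k^2M^2p^2$. By Markov's inequality, at least half the matrices are good for $I$.

Let $G$ be good, and let $\psi$ be any function on a set containing all the $\sigma^u$. By Cauchy--Schwarz, the union of the sets $E(u,\psi(\sigma^u))$ has density at least
\[
\frac{(Mp)^2}{Mp+2k^2M^2p^2}\ge\frac1{3k^2}=\theta .
\]
No member of this union explains $\psi$.

There are $2^{O(m)}$ Toeplitz matrices and at most $2^B$ sets $I$, and goodness can be tested in time $2^{O(m)}$. Repeatedly pick a matrix that is good for at least half the remaining sets. After at most $B+1$ rounds, every $I$ has a good matrix. Let $\Sigma$ consist of the vectors $\sigma^u$ of the chosen matrices. Then $|\Sigma|\le(B+1)M=O(m\rho^{-m})$.\qed
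\end{proof}

\end{document}
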